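# The Posterior Suffices for Almost-Sure Limit-Average Objectives in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee and Chmelík showed that, to satisfy a limit-average constraint with probability 1 in a partially observable Markov decision process (POMDP), it is not enough to remember the set of possible current states. We ask whether it is enough to remember their posterior distribution. The constraint concerns rewards that the controller does not see, so the usual reduction to an MDP over posteriors does not apply. We prove that the answer is yes for both of their objectives: payoff equal to 1, and payoff greater than a threshold $\lambda$. In every finite POMDP where some strategy wins almost surely, so does a randomized function of the current posterior, with no clock and no other memory. The result is sharp in three ways: (i) it fails for pure strategies; (ii) it fails for payoff at least $\lambda\in(0,1)$, where we show that a clock restores it; and (iii) it fails for every probability threshold below 1, even with a clock.

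## 1 Introduction

**Beliefs and posteriors.** The controller of a POMDP has two natural summaries of the past. The *belief* is the set of states in which the system may be. The *posterior* is the conditional distribution of the current state. Chatterjee and Chmelík [6] studied POMDPs where the limit-average reward must satisfy a constraint with a prescribed probability. They showed that belief-based strategies do not suffice for almost-sure winning, and went on to finite-memory and infinite-memory strategies. Their counterexample raises another question. Does the belief fail only because it discards the probabilities, or must a winning controller know something that is absent even from the posterior?

**Expectation vs almost-sure semantics.** For expected finite-horizon or discounted payoff, each hidden reward can be replaced by its posterior mean. For a path constraint this replacement is unsound. Example 2 gives a strategy for which the posterior means almost surely average to 1, while the actual payoff is almost surely at most $\frac12$. A second difficulty is that payoff 1 can require infinite memory, to run ever longer and more accurate phases. The posterior may be reset between phases, and then it cannot record which phase is next.

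**Previous results.** Sufficiency of the posterior for expected finite-horizon payoff goes back to Åström [2]. For expected average payoff, Platzman [13] gave conditions under which the optimality equation over posteriors can be solved. Rosenberg, Solan and Vieille [14] obtained $\varepsilon$-optimal posterior-based strategies for POMDPs with a single observation. Venel and Ziliotto [15] analyzed a posterior-based strategy pathwise, for initial posteriors drawn from a suitable invariant measure. Chatterjee, Saona and Ziliotto [7] proved that finite memory is $\varepsilon$-optimal in expectation, and raised the corresponding question for posterior-based strategies, which we do not address. Under almost-sure semantics, beliefs suffice for parity objectives in revealing POMDPs [3]. None of these results gives an almost-sure guarantee on the hidden rewards for a posterior-based strategy from a given initial state of a general POMDP.

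**Our contributions.** We settle the question for all finite POMDPs (Table 1).

Table 1: Does the class contain a winning strategy whenever one exists? Each entry holds for all $\lambda,\theta\in(0,1)$.

| Requirement | Posterior, pure | Posterior, randomized | Posterior and clock |
|---|---|---|---|
| Payoff $=1$, almost surely | No | **Yes** | Yes, pure |
| Payoff $>\lambda$, almost surely | No | **Yes** | Yes, pure |
| Payoff $\ge\lambda$, almost surely | No | No | **Yes, pure** |
| Any of these, with probability $\ge\theta$ | No | No | No |

*(Quantitative constraint).* We take a finite-memory winning strategy, discard its memory after every step, and redraw the memory from a distribution that depends only on the posterior. A large-deviation bound shows that this barely lowers the guarantee on the hidden rewards (Theorem 1).

*(Qualitative constraint).* Our main result is that the posterior suffices for payoff exactly 1, including the POMDPs where no finite memory does (Theorem 2). In a three-state example, no semialgebraic function of the posterior wins. We claim no continuity or computability for the strategies we construct.

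*(Clocks).* With a clock, pure strategies suffice for all three almost-sure objectives (Theorem 3). Below probability 1, the posterior and a clock may achieve probability 0 where finite memory achieves probability close to 1 (Theorem 4).

Several ingredients have precedents. Reading a strategy off an occupation measure is classical for expected payoffs [1, 8]. Lemma 2 adapts the block construction of [7]. The split in Lemma 4 is in the spirit of the forward–backward martingale decomposition of Lyons and Zheng [10]. Ornstein [12] built stationary strategies by successive modification, as we do in Lemma 6.

## 2 Definitions

We write $\mathcal D(X)$ for the set of distributions on $X$ and $\mathrm{Supp}$ for the support.

**Definition 1** (POMDP). A POMDP is a tuple $G=(S,\mathcal A,\delta,\mathcal O,\gamma,s_0)$. It has finite sets $S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $\delta(s'|s,a)$, an observation map $\gamma:S\to\mathcal O$, and an initial state $s_0$. We fix rewards $\mathsf r:S\times\mathcal A\to[0,1]$ and call $1-\mathsf r(s,a)$ the *cost*.

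**Updates.** A *belief* is a nonempty set of states with a common observation. A *posterior* is a distribution whose support is a belief. For a belief $B$, let $B\cdot ao$ be the set of $a$-successors of $B$ that have observation $o$. For a posterior $b$, let $p(o|b,a)$ be the probability of observing $o$ after playing $a$. If it is positive, the posterior $b\cdot ao$ is given by Bayes' rule:
$$p(o|b,a)\,(b\cdot ao)(s')=\sum_s b(s)\,\delta(s'|s,a)\qquad\text{for }\gamma(s')=o.\tag{1}$$
Its support is $\mathrm{Supp}(b)\cdot ao$. Both updates extend to *histories* $w\in(\mathcal A\times\mathcal O)^*$. The state, action and posterior at time $t$ are $s_t,a_t,b_t$. We allow any initial posterior $b_0$; in Definition 1 it is a point mass.

**Definition 2** (Strategies). A *strategy* maps histories to $\mathcal D(\mathcal A)$, and is *pure* if all its values are point masses. It is *posterior-based* if it draws $a_t$ from a distribution $\pi(b_t)$. It is *clocked* if it draws $a_t$ from a distribution $\pi(b_t,t)$.

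**Objectives.** The payoff is $\mathsf{LimAvg}=\liminf_n\frac1n\sum_{t<n}\mathsf r(s_t,a_t)$. As in [6], the *qualitative* objective is $\mathsf{LimAvg}_{=1}$ and the *quantitative* objective is $\mathsf{LimAvg}_{>\lambda}$, where the subscript gives the constraint on the payoff. We also consider $\mathsf{LimAvg}_{\ge\lambda}$. Unless stated otherwise, *winning* means satisfying the objective with probability 1. A strategy wins from $b$ iff it wins from every state of $\mathrm{Supp}(b)$.

**Basic properties.** We use standard facts on countable Markov chains [11], and the following.

- *Property 1.* Given the history and the controller's own random draws, $s_t$ has law $b_t$. Under a posterior-based strategy, $(b_t)$ is a Markov chain on a countable set. Since the objectives ignore finite prefixes, such a strategy that wins from $b_0$ also wins from every posterior that it reaches with positive probability.
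- *Property 2.* Drawing in advance an independent action for each history does not change the law of the play. So, by Fubini's theorem, a winning strategy can be made pure. A winning clocked strategy can be made pure and clocked in the same way, since no pair $(b,t)$ occurs twice in a play.
- *Property 3* [9]. If $|Y|\le H$, then $\mathbb E\,e^{u(Y-\mathbb EY)}\le e^{u^2H^2/2}$. If each $Y_t$, given the past, has nonnegative mean and lies in an interval of length $\ell$, then $\mathbb P(\sum_{t<n}Y_t\le-x)\le e^{-2x^2/(n\ell^2)}$ for $x>0$.

**Allowed actions.** Given an objective, let $\mathcal W$ be the set of beliefs $B$ for which one strategy wins from all states of $B$. An action $a$ is *allowed* at $B\in\mathcal W$, and at posteriors with support $B$, if every nonempty $B\cdot ao$ lies in $\mathcal W$.

**Lemma 1.** *A strategy $\sigma$ that wins from all states of $B$ visits only beliefs in $\mathcal W$ and plays only allowed actions.*

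*Proof.* Let the history $w$ have positive probability from some state of $B$. Action probabilities do not depend on the hidden states. Hence every $s\in B\cdot w$ is reached along $w$ with positive probability from some state of $B$. The continuation of $\sigma$ after $w$ must win from each such $s$, so $B\cdot w\in\mathcal W$. Applying this to the histories $wao$ gives the claim on actions. □

## 3 Posterior-based strategies with Quantitative Constraint

We first show that randomization and a strict threshold are both needed. We then prove that the posterior suffices for $\mathsf{LimAvg}_{>\lambda}$. The example hides the dimension in a standard example for multiple limit-average objectives (see [5]).

**Example 1.** Let $\lambda\in(0,1)$, $\alpha=\min(\lambda,1-\lambda)$ and $0<\beta\le\alpha$. Besides $s_0$, the states are the pairs $(i,j)\in\{1,2\}^2$, of which only the *room* $j$ is observed. The first step leads to room 1 and chooses $i$ uniformly, and $i$ never changes. Action *move* changes the room and has reward 0. Action *stay* keeps the room, with reward $\lambda+\alpha$ if $i=j$ and $\lambda-\beta$ otherwise. Staying for $n$ steps after the $n$-th move gives payoff $\lambda+(\alpha-\beta)/2$ surely.

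The posterior is determined by the room. So a posterior-based strategy is a pair of probabilities of moving. If one of them is 0, the play settles in one room, and the payoff is $\lambda-\beta$ with probability $\frac12$. Otherwise moves have some frequency $f>0$, and the payoffs for $i=1,2$ average to $(1-f)(\lambda+(\alpha-\beta)/2)$. For a pure strategy the latter case has $f=1$.

Thus for $\beta=\alpha/2$, the objective $\mathsf{LimAvg}_{>\lambda}$ can be won, but not by a pure posterior-based strategy. For $\beta=\alpha$, the objective $\mathsf{LimAvg}_{\ge\lambda}$ can be won, but not by any posterior-based strategy. □

### 3.1 Controllers with potentials

**Definition 3** (Controller). A *controller* is a countable set $M$ of memory states. Each $m\in M$ has a belief $B(m)$, an action $a(m)$, a *gain* $g(m)\in[0,1]$, and *potentials* $h(s,m)\in\mathbb R$ for $s\in B(m)$. Whenever $B(m)\cdot a(m)o$ is nonempty, there is a successor $m\cdot o$ with this belief. For all $s\in B(m)$ we require
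$$\mathsf r(s,a(m))+\sum_{s'}\delta(s'|s,a(m))\,h(s',m\cdot\gamma(s'))\ \ge\ g(m)+h(s,m).\tag{2}$$

**Lemma 2.** *For $\mathsf{LimAvg}_{\ge\lambda}$ with $\lambda\in(0,1]$, the following holds for every $g\in[0,\lambda)$. For $\mathsf{LimAvg}_{>\lambda}$, it holds for some $g>\lambda$. There is a finite controller with constant gain $g$ whose pairs $(B(m),a(m))$ are exactly the pairs $(B,a)$ with $B\in\mathcal W$ and $a$ allowed at $B$.*

*Proof.* For each $B\in\mathcal W$ fix a pure strategy $\sigma_B$ that wins from all states of $B$. There are finitely many pairs $s\in B$. So in both cases we may take $g$ strictly below all the numbers $\mathbb E_s^{\sigma_B}[\mathsf{LimAvg}]$. By Fatou's lemma there is an $L\ge1$ such that each $\sigma_B$ earns at least $gL$ in expectation during the first $L$ steps, from each $s\in B$.

The controller plays in *blocks* of length $L$. In a block that starts with belief $B$ it follows $\sigma_B$. Its memory is $(B,w)$, where $w$ is the history since the start of the block. If $w$ is empty, put $h(s,(B,w))=0$. Otherwise let $h(s,(B,w))$ be the expected sum of $\mathsf r-g$ over the rest of the block, from state $s$. Then (2) holds by the choice of $L$ when $w$ is empty, and with equality otherwise. By Lemma 1, all actions are allowed.

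Finally, for each $B\in\mathcal W$ and allowed $a$, add a memory state that plays $a$ and then starts a block. Give it potential $\mathsf r(s,a)-g$. Note that $|h|\le L$ throughout. □

### 3.2 The resampled strategy

A *position* $z$ is a posterior. In Section 5 it will instead be a pair of a posterior and a time, and updates will increase the time by one. In both cases we use the notation $z(s)$, $\mathrm{Supp}(z)$, $p(o|z,a)$ and $z\cdot ao$.

**Weightings.** Fix a controller and an initial position $z_0$. A *configuration* is a pair $(z,m)$ with $\mathrm{Supp}(z)=B(m)$. Let $P$ be the Markov kernel that moves $(z,m)$ to $(z\cdot a(m)o,\ m\cdot o)$ with probability $p(o|z,a(m))$.

A *weighting* is a countably supported measure $\mu$ on configurations, together with a *defect* $\kappa:M\to[0,1]$, such that
$$(\mu P)(z,m)\le(1+\kappa(m))\,\mu(z,m).\tag{3}$$
We also require that $\mu(z)=\sum_m\mu(z,m)$ is finite for all $z$ and positive for $z_0$. For any finite measure $\iota$ and constant $\kappa\in(0,1]$, the finite measure
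$$\sum_{t\ge0}(1+\kappa)^{-t}\,\iota P^t\tag{4}$$
satisfies (3).

**Resampling.** At position $z$, the strategy $\mathsf{Res}(\mu)$ draws $m$ with probability $\nu(m|z)=\mu(z,m)/\mu(z)$, plays $a(m)$, and forgets $m$. It therefore depends only on the position.

Let $m_t$ be the memory drawn at time $t$. Let $\hat m_{t+1}=m_t\cdot\gamma(s_{t+1})$ be the memory that the controller would have used next. By (3) and induction, $\mu(z_t,\hat m_t)>0$ for $t\ge1$. So the strategy is defined wherever it goes.

We write $\bar g(z)$, $\bar\kappa(z)$ and $\bar h(s,z)$ for averages over $m\sim\nu(\cdot|z)$. Let $Z_t$ be the set of positions that have positive probability at time $t$, and put $\Gamma_n=\mu(Z_n)/\mu(z_0)$.

Given the past, $\hat m_t$ need not have law $\nu(\cdot|z_t)$. The next lemma shows that for upper bounds on products we may nearly pretend that it does, even when the factors depend on the hidden state.

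**Lemma 3.** *Let $f\ge0$ satisfy $\sum_m\nu(m|z)(1+\kappa(m))f(s,z,m)\le1$ for all $z\in Z_1\cup\dots\cup Z_n$ and $s\in\mathrm{Supp}(z)$. Then under $\mathsf{Res}(\mu)$,*
$$\mathbb E\prod_{t=1}^n f(s_t,z_t,\hat m_t)\le\Gamma_n.$$

*Proof.* Let $U_t(s,z)$ be the expectation of the product of the first $t$ factors times the indicator of $(s_t,z_t)=(s,z)$. We show by induction on $t\le n$ that
$$\mu(z_0)\,U_t(s,z)\le\mu(z)\,z(s).$$
This is clear for $t=0$. For the step, it suffices to consider $z'\in Z_{t+1}$ and $s'\in\mathrm{Supp}(z')$. Put $o=\gamma(s')$, and let $\sum'$ range over the configurations $(z,m)$ of positive weight with $z\cdot a(m)o=z'$. Then
$$\begin{aligned}
\mu(z_0)\,U_{t+1}(s',z')
&\le{\sum}'\mu(z,m)\sum_s z(s)\,\delta(s'|s,a(m))\,f(s',z',m\cdot o)\\
&=z'(s')\,{\sum}'\mu(z,m)\,p(o|z,a(m))\,f(s',z',m\cdot o)\\
&=z'(s')\sum_{m'}(\mu P)(z',m')\,f(s',z',m')\\
&\le z'(s')\,\mu(z').
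\end{aligned}$$
The first line uses the induction hypothesis, and the second uses Bayes' rule (1). The last uses (3) and the assumption on $f$. Summing over $s$ and $z\in Z_n$ at $t=n$ proves the lemma. □

**Lemma 4.** *Let $H\ge1$ bound $|h(\cdot,m)|$ for all $m$ such that $\mu(z,m)>0$ for some $z\in Z_0\cup\dots\cup Z_n$. Let $\varepsilon>0$ and $K\ge0$. Under $\mathsf{Res}(\mu)$, the probability that both*
$$\sum_{t=1}^n\bar\kappa(z_t)\le K\qquad\text{and}\qquad\sum_{t<n}\mathsf r(s_t,a_t)<\sum_{t<n}\bar g(z_t)-2\varepsilon n-2H$$
*is at most $(1+\Gamma_n)\exp\big(2K-\varepsilon^2n/(5H^2)\big)$.*

*Proof.* Put
$$Y_t=\mathsf r(s_t,a_t)+h(s_{t+1},\hat m_{t+1})-\bar h(s_t,z_t)-\bar g(z_t),\qquad E_t=h(s_t,\hat m_t)-\bar h(s_t,z_t).$$
Then
$$\sum_{t<n}\big(\mathsf r(s_t,a_t)-\bar g(z_t)\big)=\sum_{t<n}Y_t-\sum_{t=1}^nE_t+\bar h(s_0,z_0)-\bar h(s_n,z_n).$$
So the event in the statement implies $\sum Y_t\le-\varepsilon n$ or $\sum E_t\ge\varepsilon n$.

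Condition on everything before the draw of $m_t$, including the hidden states. Averaging (2) over $\nu(\cdot|z_t)$ shows that $Y_t$ has nonnegative mean. It lies in an interval of length $2H+1\le3H$. By Property 3, the first alternative has probability at most $\exp(-2\varepsilon^2n/(9H^2))$.

For the second alternative, let $u=\varepsilon/(2H^2)$. The Cauchy–Schwarz inequality, the bound $(1+\kappa)^2\le1+3\kappa$ and Property 3 give
$$\sum_m\nu(m|z)(1+\kappa(m))\,e^{u(h(s,m)-\bar h(s,z))}\le(1+3\bar\kappa(z))^{1/2}e^{u^2H^2}\le e^{2\bar\kappa(z)+u^2H^2}.$$
Hence Lemma 3 applies to $f=\exp(u(h-\bar h)-2\bar\kappa-u^2H^2)$. By Markov's inequality, the probability that $\sum E_t\ge\varepsilon n$ and $\sum\bar\kappa(z_t)\le K$ is at most $\Gamma_n\exp(2K-\varepsilon^2n/(4H^2))$. Adding the two bounds gives the claim. □

**Theorem 1.** *For every POMDP, initial posterior and objective $\mathsf{LimAvg}_{>\lambda}$, the following are equivalent: (1) some strategy wins; (2) some pure finite-memory strategy wins; (3) some posterior-based strategy wins.*

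*Proof.* It suffices to derive (2) and (3) from (1). Take the controller of Lemma 2, with gain $g=\lambda+3\varepsilon$ and $|h|\le H$, where $H\ge1$. Choose $m_*$ with $B(m_*)=\mathrm{Supp}(b_0)$. Run from $m_*$, the controller has payoff at least $g$ almost surely, by inequality (2), Property 3 and the Borel–Cantelli lemma. This is a pure finite-memory winning strategy.

Now define $\mu$ by (4), with $\iota$ the point mass at $(b_0,m_*)$ and $\kappa=\varepsilon^2/(20H^2)$. Then $\Gamma_n\le1+1/\kappa$. Lemma 4 with $K=\kappa n$ bounds the probability of
$$\sum_{t<n}\mathsf r(s_t,a_t)<(\lambda+\varepsilon)n-2H$$
by $(2+1/\kappa)\,e^{-2\kappa n}$. These bounds are summable, so $\mathsf{Res}(\mu)$ has payoff at least $\lambda+\varepsilon$ almost surely. □

## 4 Posterior-based strategies with Qualitative Constraint

For $\mathsf{LimAvg}_{=1}$ there is no margin to pay for resampling. We begin with an example that shows how finely a winning strategy must be tuned.

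**Example 2.** The states are $s_0,u,v$, where $u$ and $v$ share an observation and $s_0$ has its own. Action *wait* keeps the state. Action *try* leads from both $s_0$ and $u$ to $u,v,s_0$ with probabilities $\frac14,\frac14,\frac12$. From $v$ it leads to $v,s_0$ with probabilities $\frac14,\frac34$. Waiting in $v$ has reward 1, and all other rewards are 0.

A *cycle* ends whenever a try leads to $s_0$. The *depth* $n$ is the number of tries so far in the current cycle. A cycle reaches depth $n\ge1$ in state $u$ with probability $4^{-n}$, and in state $v$ with probability $n4^{-n}$. So the posterior of $u$ at depth $n$ is $1/(n+1)$. A posterior-based strategy is a sequence $(\varphi_n)$ of probabilities of trying.

*(A winning strategy).* Take $\varphi_0=1$ and $\varphi_n=n^24^{-n}$. The expected cost of a cycle is at most $\sum_{n\ge0}(n+1)4^{-n}+\sum_{n\ge1}n^{-2}<\infty$. Its expected length is $\sum_n(n+1)4^{-n}/\varphi_n=\infty$. By the strong law of large numbers the payoff is 1 almost surely.

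*(Waiting too little).* If some $\varphi_n$ is 0, then with positive probability the play waits forever at reward 0. If all $\varphi_n$ are positive and cycles have finite expected length, then tries have positive frequency. So a winning strategy has $\varphi_n>0$ for all $n$, and $\varphi_n\le3^{-n}$ infinitely often. In particular it is not pure. Nor is it a semialgebraic function of the posterior: a semialgebraic function of $x$ that is positive at all points $1/(n+1)$ is at least a fixed power of $x$ near 0 [4, Section 2.6].

*(Waiting too long).* Choose $0<\varphi_n\le4^{-n}$ inductively, so small that with probability at least $1-2^{-n}$ the first stay at depth $n$ outlasts the whole play before it. The depth is null recurrent, so the posterior means of the rewards average to 1 almost surely. However, given the play up to the first arrival at depth $n-1$, the next try ends the cycle with probability at least $\frac12$. Hence the first arrival at depth $n$ is in $u$ with conditional probability at least $1/(2(n+1))$. By the conditional Borel–Cantelli lemma this happens infinitely often, and the payoff is almost surely at most $\frac12$. □

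**The posterior graph.** For the rest of the construction, assume that $\mathsf{LimAvg}_{=1}$ can be won from $b_0$. Let $\mathcal X$ be the countable set of posteriors reachable from $b_0$ by allowed actions, with the edges $b\to b\cdot ao$ for allowed $a$. A *bottom component* is a nonempty strongly connected subset of $\mathcal X$ with no outgoing edge. A posterior-based strategy is *full* if at every $b\in\mathcal X$ its support is the set of allowed actions.

Let $c(b,a)=\sum_sb(s)(1-\mathsf r(s,a))$. A bottom component is *cheap* if, for every $\varepsilon>0$, some full strategy makes it positive recurrent with stationary mean of $c$ at most $\varepsilon$.

### 4.1 Cheap components

**Lemma 5.** *For every cheap component $C$, some posterior-based strategy stays in $C$ and wins from every posterior of $C$.*

*Proof.* For $k\ge1$, let $\rho_k(b,a)$ be the stationary distribution on $C$ of a full strategy with mean cost at most $2^{-k}$. Put $\rho=\sum_k\rho_k$ and $\rho(b)=\sum_a\rho(b,a)\in(0,\infty]$. Then $\rho$ has infinite total mass, $\sum_{b,a}\rho(b,a)c(b,a)\le1$, and
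$$\rho(b')=\sum_{b,a,o\,:\ b\cdot ao=b'}\rho(b,a)\,p(o|b,a).\tag{5}$$

Let $I=\{b\in C\mid\rho(b)=\infty\}$. At $b\in I$, play an action $a$ with $\rho(b,a)=\infty$. Then $c(b,a)=0$, and by (5) all successors lie in $I$. So from $I$ all rewards are 1. At $b\notin I$, play $a$ with probability $\rho(b,a)/\rho(b)$, which is positive for every allowed $a$.

Fix $x\in C\setminus I$. An *excursion* runs from $x$ until the next visit to $x$, or forever if there is none. Let $Q$ be the transition matrix of the posterior. By (5), $\sum_{b\notin I}\rho(b)Q(b,b')\le\rho(b')$. By induction on $N$, the expected number of visits to $b\notin I$ in the first $N$ steps of an excursion is at most $\rho(b)/\rho(x)$. So an excursion has expected cost at most $1/\rho(x)$.

If $x$ is transient, the expected number of excursions is finite. The whole play then has finite expected cost, and the strategy wins.

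If $x$ is recurrent, then $I=\emptyset$, since otherwise the closed set $I$ would be reachable from $x$. So $Q$ is irreducible and recurrent, with an invariant measure of infinite mass. The excursion lengths are therefore i.i.d. with infinite mean, and the time $T_j$ of the $j$-th return satisfies $T_j/j\to\infty$ almost surely.

Group the excursions by their initial hidden state $s\in\mathrm{Supp}(x)$. By the strong Markov property, the costs within one group are successive terms of an i.i.d. sequence with mean at most $1/(\rho(x)x(s))$. Hence the first $j+1$ excursions cost $O(j)$ almost surely. For $T_j\le n<T_{j+1}$, the average cost of the first $n$ steps is $O(j)/T_j$, which tends to 0. □

### 4.2 The remaining posteriors

Outside cheap components, a full strategy of small cost spends a vanishing fraction of its time in each finite set. We use this in place of a clock. We superpose better and better controllers, each of which outweighs its predecessors outside a finite set.

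**Lemma 6.** *Let $D$ be either a bottom component that is not cheap, or the set of posteriors of $\mathcal X$ that lie in no bottom component. For every $x\in D$ there is a full strategy under which, from $x$, almost surely the posterior leaves $D$ or the payoff is 1.*

*Proof.* There is an $\varepsilon_0\in(0,1)$ with the following property.

> $(*)$ If under a full strategy, from $x$, almost surely the posterior leaves $D$ or $\mathsf{LimAvg}\ge1-\varepsilon_0$, then no posterior of $D$ is positive recurrent under that strategy.

In the first case, take an $\varepsilon_0$ that witnesses that $D$ is not cheap. If $D$ were positive recurrent, its stationary mean cost would be the limit of the expected average costs. By Fatou's lemma this limit would be at most $\varepsilon_0$, a contradiction. In the second case any $\varepsilon_0$ works, because every recurrent class of a full strategy is a bottom component.

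*(Levels).* For $k\ge1$ let $\varepsilon_k=\varepsilon_0/(6k)$. Lemma 2 gives a controller $M_k$ with gain $1-\varepsilon_k$. Let $1\le H_1\le H_2\le\cdots$ bound the potentials of $M_1,M_2,\dots$, and put
$$\kappa_k=\frac{\varepsilon_k^2}{40H_{k+1}^2}.$$
We use the disjoint union of the $M_k$ as our controller, with defect $\kappa_k$ on $M_k$.

We will choose measures $\mu_k$ on the configurations in $\mathcal X\times M_k$. Each is positive on all these configurations, satisfies (3), and has mass at most $2^{-k}$. We also require that the set
$$F_k=\{b\in D\mid(\mu_1+\dots+\mu_{k-1})(b)>\kappa_k\,\mu_k(b)\}$$
is finite. Note that $F_1=\emptyset$.

Given $\mu_1,\dots,\mu_{k-1}$, there is such a $\mu_k$ of arbitrarily small mass. Indeed, for any positive summable sequence $(\alpha_j)$, the sequence $\alpha_j/(\sum_{i\ge j}\alpha_i)^{1/2}$ is summable, and its ratio to $\alpha_j$ tends to infinity. So there is a finite measure $\iota$, positive on all configurations in $\mathcal X\times M_k$, such that for each $R$ only finitely many $b$ have $\iota(b)<R\,(\mu_1+\dots+\mu_{k-1})(b)$. Every sufficiently small positive multiple of (4) then has the required properties.

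Put $\pi_k=\mathsf{Res}(\mu_1+\dots+\mu_{k+1})$ for $k\ge0$. These strategies are full, by Lemma 2. As the mass of $\mu_{k+1}$ tends to 0, $\pi_k$ tends pointwise to $\pi_{k-1}$.

Let $\mathsf{Bad}_k(n)$ be the event that the posteriors at times $0,\dots,n$ lie in $D$ and the first $n$ steps cost more than $6\varepsilon_kn$. We will choose the measures, and times $N_1<N_2<\cdots$, so that for all $k\ge1$ and plays from $x$:

- (a) $\sum_{n\ge N_k}\mathbb P^{\pi_k}(\mathsf{Bad}_k(n))\le2^{-k}$;
- (b) the laws of the play up to time $N_k$ under $\pi_{k-1}$ and $\pi_k$ are within $2^{-k}$ in total variation.

*(Induction step).* Choose $\mu_1$ arbitrarily as above. Suppose that $\mu_1,\dots,\mu_k$ have been chosen, and that (a) and (b) hold for the indices below $k$. We choose $N_k$ first and $\mu_{k+1}$ afterwards. Write $F=F_k$.

We first bound the number of visits to $F$. If $F=\emptyset$, put $T=1$. Otherwise $k\ge2$, and (a) for $k-1$ shows that $\pi_{k-1}$ satisfies the hypothesis of $(*)$. So under $\pi_{k-1}$, the return time $\tau_b$ of each $b\in F$ has infinite mean. Choose $T$ such that
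$$\mathbb E_b[\min(\tau_b,T)]>2|F|/\kappa_k\qquad\text{for all }b\in F.\tag{6}$$
These expectations depend continuously on finitely many action probabilities. Hence (6) also holds under $\pi_k$, provided that $\mu_{k+1}$ has small enough mass. We assume this from now on.

Let $b\in F$ and $j=\lceil\kappa_kn/|F|\rceil\le n$. If $b$ is visited more than $j$ times by time $n$, then the first $j$ return times to $b$, truncated at $T$, sum to at most $n$. By (6), the mean of such a sum is at least $2n$. Property 3 bounds the probability of this deviation by $e^{-2n/T^2}$. So, except with probability $|F|e^{-2n/T^2}$, the set $F$ is visited at most $\kappa_kn+|F|$ times by time $n$.

At a posterior in $D\setminus F$, the strategy $\pi_k$ draws a memory state of level below $k$ with probability at most $\kappa_k$. There we have $\bar\kappa\le2\kappa_k$ and $1-\bar g\le2\varepsilon_k$. On $F$ both quantities are at most 1. Thus a play that stays in $D$ up to time $n$ and obeys the bound on visits has
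$$\sum_{t=1}^n\bar\kappa(z_t)\le3\kappa_kn+|F|,\qquad\sum_{t<n}(1-\bar g(z_t))\le3\varepsilon_kn+|F|.$$

Apply Lemma 4 with $\varepsilon=\varepsilon_k$, $H=H_{k+1}$ and $K=3\kappa_kn+|F|$. Here $\Gamma_n\le1/\mu_1(x)$ and $\varepsilon^2/(5H^2)=8\kappa_k$. For all $n\ge(|F|+2H_{k+1})/\varepsilon_k$ we obtain
$$\mathbb P^{\pi_k}(\mathsf{Bad}_k(n))\le|F|\,e^{-2n/T^2}+\Big(1+\frac1{\mu_1(x)}\Big)e^{2|F|-2\kappa_kn}.$$
The right side is summable and does not depend on $\mu_{k+1}$. So we can fix $N_k$, larger than the earlier times, such that (a) holds for every sufficiently small $\mu_{k+1}$. We then take $\mu_{k+1}$ small enough that (b) holds too.

*(The limit).* The strategy $\pi=\mathsf{Res}(\sum_k\mu_k)$ is full, and is the pointwise limit of the $\pi_k$. By (b) for the indices above $k$, the laws of the play up to time $N_{k+1}$ under $\pi$ and $\pi_k$ are within $2^{-k}$. With (a), this gives
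$$\mathbb P^\pi\big(\mathsf{Bad}_k(n)\text{ for some }n\in[N_k,N_{k+1}]\big)\le2^{1-k}.$$
Almost surely only finitely many of these events occur. Since $\varepsilon_k\to0$, almost every play that stays in $D$ has payoff 1. □

**Theorem 2.** *For every POMDP and initial posterior, if some strategy wins $\mathsf{LimAvg}_{=1}$, then some posterior-based strategy wins $\mathsf{LimAvg}_{=1}$.*

*Proof.* On each cheap component, use the strategy of Lemma 5. On each other bottom component, use the strategy of Lemma 6 for an arbitrary starting point. That strategy is full, so by Property 1 it wins from every point of the component. If $b_0$ lies in a bottom component, we are done.

Otherwise, on the set $D$ of the remaining posteriors, use the strategy of Lemma 6 with $x=b_0$. Almost every play that stays in $D$ has payoff 1. A play that leaves $D$ enters a bottom component, and from there it wins almost surely. □

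**Corollary 1.** *For each of $\mathsf{LimAvg}_{=1}$ and $\mathsf{LimAvg}_{>\lambda}$, a single posterior-based strategy wins from every posterior from which winning is possible.*

*Proof.* Consider the pairs $(U,\pi)$ where $\pi$ is defined on a set $U$ of posteriors, never leaves $U$, and wins from every point of $U$. By Zorn's lemma, one such pair is maximal under extension. Suppose that winning is possible from some $b\notin U$. By Theorem 1 or 2, a posterior-based strategy $\pi'$ wins from $b$, and hence from the whole set $U'$ that it reaches. Extend $\pi$ by $\pi'$ on $U'\setminus U$. A play from $U'$ either enters $U$ or follows $\pi'$ forever, so the extension wins. This contradicts maximality. □

**Remark 1.** Chatterjee and Chmelík proved that the existence of an unrestricted winning strategy is undecidable for $\mathsf{LimAvg}_{>1/2}$ and for $\mathsf{LimAvg}_{=1}$ [6, Theorems 4 and 5]. By Theorems 1 and 2, the same holds for posterior-based strategies.

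## 5 Clocked strategies and probability thresholds

We show that a clock removes the obstacle of Example 1, and that it does not help when the probability threshold is below 1.

**Theorem 3.** *For every POMDP, initial posterior, and each of the objectives $\mathsf{LimAvg}_{=1}$, $\mathsf{LimAvg}_{>\lambda}$ and $\mathsf{LimAvg}_{\ge\lambda}$, if some strategy wins, then some pure clocked strategy wins.*

*Proof.* By the proof of Theorem 1, if $\mathsf{LimAvg}_{>\lambda}$ can be won, then so can $\mathsf{LimAvg}_{\ge g}$ for some $g>\lambda$. So it suffices to treat $\mathsf{LimAvg}_{\ge\lambda}$ with $\lambda\in(0,1]$.

Take controllers $M_k$ from Lemma 2, with gains tending to $\lambda$ and block lengths $L_k$. Choose $k(t)\to\infty$ slowly enough that $L_{k(t)}\le L_1+t^{1/4}$. Form a controller that keeps the time in its memory, and plays a block of $M_{k(t)}$ whenever a block starts at time $t$. All potentials vanish at the start of a block, so (2) still holds.

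Use positions $(b,t)$. Let $\mu((b,t),m)$ be the probability that this controller has posterior $b$ and memory $m$ at time $t$. This is a weighting with defect 0, and $\Gamma_n\le1$. Moreover $\bar g(z_t)\to\lambda$ along every play. Lemma 4 with $K=0$ and $H=L_1+n^{1/4}$ gives summable bounds for every $\varepsilon>0$. Hence the clocked strategy $\mathsf{Res}(\mu)$ wins, and Property 2 makes it pure. □

The last construction is a randomized variant of the two-state example that [7] uses against belief-based strategies.

**Theorem 4.** *Let $\lambda,\theta\in(0,1)$, and fix one of the objectives $\mathsf{LimAvg}_{=1}$, $\mathsf{LimAvg}_{>\lambda}$ and $\mathsf{LimAvg}_{\ge\lambda}$. There is a POMDP in which a pure finite-memory strategy satisfies the objective with probability at least $\theta$, while every clocked strategy satisfies it with probability 0.*

*Proof.* Choose $k$ with $1-1/k\ge\theta$. For the qualitative objective put $R=1$. Otherwise choose $R\in(\lambda,1]$ with $R(1-1/k)<\lambda$.

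Besides $s_0$, the states are the pairs $(i,j)\in\mathbb Z_k^2$, and the observation is $j$. The first step leads to $(i,0)$ with $i$ uniform. From $(i,j)$, every action leads to $(i+j',j')$ with $j'$ uniform. The actions are the elements of $\mathbb Z_k$. In state $(i,j)$, action $a$ has reward 0 if $a=i$, and reward $R$ otherwise.

Write $s_t=(i_t,j_t)$. The finite-memory strategy $a_t=j_1+\dots+j_t$ keeps $i_t-a_t$ equal to $i_1$. Its payoff is $R$ with probability $1-1/k$.

The posterior at time $t\ge1$ is uniform on $\mathbb Z_k\times\{j_t\}$. So a clocked strategy draws $a_t$ using only $j_t$ and $t$. Let $t\ge3$, and condition on the play up to and including $a_{t-2}$. Then $i_{t-1}$ is uniform and independent of $(j_t,a_t)$. Since $i_t=i_{t-1}+j_t$, the event $a_t=i_t$ has conditional probability $1/k$. These events are therefore independent along even times, and independent along odd times. By the strong law of large numbers the payoff is $R(1-1/k)$ almost surely, which violates the objective. □

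## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[2] K. J. Åström. Optimal control of Markov processes with incomplete state information. *J. Math. Anal. Appl.* 10, 1965.

[3] M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. A. Pérez and P. Vandenhove. Revelations: A decidable class of POMDPs with omega-regular objectives. arXiv:2412.12063.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera. Markov decision processes with multiple long-run average objectives. *Log. Methods Comput. Sci.* 10(1), 2014.

[6] K. Chatterjee and M. Chmelík. POMDPs under probabilistic semantics. arXiv:1408.2058.

[7] K. Chatterjee, R. Saona and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* 47(1), 2022. See also the preprint, arXiv:1904.13360.

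[8] C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[11] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[12] D. Ornstein. On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* 20, 1969.

[13] L. K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* 18, 1980.

[14] D. Rosenberg, E. Solan and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* 30(4), 2002.

[15] X. Venel and B. Ziliotto. Pathwise uniform value in gambling houses and partially observable Markov decision processes. arXiv:1505.07495.
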